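# Balanced Realizations of the Partial Gromov-Wasserstein Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Partial Gromov-Wasserstein (PGW) metric of Bai et al. compares metric measure spaces of different masses. Its triangle inequality comes from a reduction to a problem that resembles the Gromov-Wasserstein (GW) problem but involves infinite distances and a non-metric loss. We ask whether PGW can be turned into a true GW distance. For finite datasets it can, with no error: every matrix of PGW distances between finite spaces is a matrix of GW distances between Euclidean point clouds, and also a matrix of Wasserstein distances. In fact, optimal transport, partial optimal transport, GW and PGW produce exactly the same matrices, for every exponent and penalty. Consequently, quadratic PGW satisfies the nonnegative curvature inequality, has Markov type 2, and obeys Kirszbraun's theorem. For the whole space the answer is negative: PGW does not embed into GW with distortion close to 1.

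## 1 Introduction

Optimal transport (OT) compares measures of equal mass on a common space [1]. Partial optimal transport (POT) removes the requirement of equal mass [2], and the Gromov-Wasserstein (GW) distance removes the requirement of a common space [3, 4]. Building on [5, 6], Bai et al. [7] remove both and prove that the resulting Partial Gromov-Wasserstein (PGW) problem defines a metric between metric measure spaces (mm-spaces).

Their proof attaches auxiliary points at infinite distance and charges a constant whenever a finite distance is compared with an infinite one. As they point out, the outcome is not a true GW problem, since neither the extended distances nor the loss are metrics [7, Appendices D.3 and G]. Replacing the value $\infty$ by a vector does not help: for $p>1$, no point of $\ell_p$ is equidistant from three collinear points. This suggests the following question.

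> *Can mm-spaces be replaced by probability mm-spaces so that their PGW distances become ordinary GW distances?*

Regarding the balanced problems, the closest work is Zolotov's. He proves that quadratic Wasserstein spaces, Euclidean quotients by finite groups, and compact flat manifolds have the same finite subsets up to distortion $1+\varepsilon$ [8], and he bounds their Markov type [9]. Andoni, Naor and Neiman embed snowflakes of finite metric spaces almost isometrically into Wasserstein spaces [10]. Sturm proves that quadratic GW has nonnegative curvature [4], and Bauer et al. extend this to kernels with values in a nonnegatively curved space [11].

Regarding the partial problems, the metric axioms and the topology are studied in [7, 12]. The results above do not cover PGW, whose extended loss violates the triangle inequality. A positive answer is also not a general feature of unbalanced transport. The Hellinger–Kantorovich distance over $\mathbb R^d$, $d\ge2$, violates the curvature inequality that Euclidean Wasserstein distances satisfy [13].

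**Contributions.**

- **Exact realization of finite datasets.** We prove that discrete OT, POT, GW and PGW produce the same distance matrices. The main step turns a partial problem into a balanced one with no error, simultaneously for all pairs in a dataset.
- **Geometry of PGW.** Every continuous inequality among finitely many Wasserstein distances over $\ell_p$ holds for PGW. The triangle inequality of [7] is the three-point case.
- **No global realization.** For every exponent, we bound the distortion of any embedding of the PGW space into the GW space away from 1. For $p\le2$, subsets of the line with at most three points already give an obstruction.

## 2 Background

Throughout, $p,q\in[1,\infty)$ and $\lambda>0$ are fixed. The symbols $OT$, $POT$, $GW$ and $PGW$ denote optimal costs. The corresponding metrics are their $p$-th roots.

### 2.1 Optimal Transport and Partial Optimal Transport

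For finite measures $\mu,\nu$, let $\Gamma(\mu,\nu)$ be the set of couplings. Let $\Gamma_\le(\mu,\nu)$ be the set of nonnegative measures $\gamma$ whose marginals satisfy $\gamma_1\le\mu$ and $\gamma_2\le\nu$. Write $|\mu|$ for total mass. On $\mathbb R^d$,
$$OT(\mu,\nu)=\min_{\gamma\in\Gamma(\mu,\nu)}\int\|x-y\|_p^p\,d\gamma,$$
$$POT(\mu,\nu)=\min_{\gamma\in\Gamma_\le(\mu,\nu)}\int\|x-y\|_p^p\,d\gamma+\lambda(|\mu|+|\nu|-2|\gamma|).$$

### 2.2 The GW and PGW Problems

An mm-space $\mathbb X=(X,d_X,\mu)$ is a compact metric space with a finite Borel measure. Put $C^X=d_X^q$ and $L=|C^X(x,x')-C^Y(y,y')|^p$. Then
$$GW(\mathbb X,\mathbb Y)=\min_{\gamma\in\Gamma(\mu,\nu)}\gamma^{\otimes2}(L),$$
$$PGW(\mathbb X,\mathbb Y)=\min_{\gamma\in\Gamma_\le(\mu,\nu)}\gamma^{\otimes2}(L-2\lambda)+\lambda(|\mu|^2+|\nu|^2).\tag{1}$$
The minima are attained, and $PGW^{1/p}$ is a metric on isomorphism classes [7, Section 3]. We also use the following fact (compare [7, Appendix E]).

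**Lemma 2.1.** *Suppose $|\mu|=|\nu|$. If $L\le2\lambda$ everywhere, then $PGW=GW$. If $\|x-y\|_p^p\le2\lambda$ on the supports, then $POT=OT$.*

Indeed, adding $(\mu-\gamma_1)\otimes(\nu-\gamma_2)/(|\mu|-|\gamma|)$ completes a partial plan to a coupling without increasing its cost.

## 3 The Balanced Realization Problem

Let $N\ge2$, and let $D$ be a symmetric $N\times N$ matrix with zero diagonal. Our first main result answers the question for finite datasets.

**Proposition 3.1.** *The following are equivalent.*

- *(a) $D_{ij}=PGW(\mathbb X_i,\mathbb X_j)$ for some finite mm-spaces.*
- *(b) $D_{ij}=POT(\mu_i,\mu_j)$ for some finitely supported measures on some $\mathbb R^d$.*
- *(c) $D_{ij}=GW(\mathbb Y_i,\mathbb Y_j)$ for some finite probability mm-spaces.*
- *(d) $D_{ij}=OT(\nu_i,\nu_j)$ for some finitely supported probability measures on some $\mathbb R^d$.*

*In (c), the spaces can be taken to be Euclidean point clouds of equal size with uniform weights.*

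The weights in (a) and (b) are arbitrary positive reals. The proof is assembled in Section 4. We write $\mathcal D_p(N)$ for this common set of matrices. By (d), it depends on neither $\lambda$ nor $q$.

The result extends to infinite spaces as follows.

**Proposition 3.2.** *The PGW matrix of any $N$ mm-spaces lies in the closure of $\mathcal D_p(N)$. It lies in $\mathcal D_p(N)$ itself if $p=1$, or if the $N$ total masses are distinct.*

Inequalities for Wasserstein distances therefore pass to PGW. We record three consequences.

**Proposition 3.3.** *Let $p\le2$.*

1. *For all mm-spaces $\mathbb X_0,\dots,\mathbb X_n$ and every probability vector $(\xi_1,\dots,\xi_n)$,*
$$\sum_{i,j}\xi_i\xi_j\,PGW(\mathbb X_i,\mathbb X_j)\le2\sum_i\xi_i\,PGW(\mathbb X_0,\mathbb X_i).$$
2. *For every stationary reversible Markov chain $(Z_t)$ on a finite set indexing mm-spaces, and every $T\in\mathbb N$,*
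$$\mathbb E\,PGW(\mathbb X_{Z_0},\mathbb X_{Z_T})\le T\,\mathbb E\,PGW(\mathbb X_{Z_0},\mathbb X_{Z_1}).$$
3. *Let $f$ map a set of mm-spaces into a Hilbert space, with $\|f(\mathbb X)-f(\mathbb Y)\|^2\le PGW(\mathbb X,\mathbb Y)$. Then $f$ extends to all mm-spaces with the same bound.*

For $p=2$, these are the nonnegative curvature inequality, Markov type 2 with constant 1, and Kirszbraun's theorem. Propositions 3.2 and 3.3 are proved in Appendix E.

The spaces in Proposition 3.1(c) depend on the whole dataset. Our second main result shows that this is unavoidable.

**Proposition 3.4.** *For every $p\ge1$ there is $K_p>1$ with the following property. Suppose $\Phi$ assigns a probability mm-space to each finite mm-space, and for some $\rho>0$,*
$$\rho\,PGW(\mathbb X,\mathbb Y)\le GW(\Phi\mathbb X,\Phi\mathbb Y)\le K\rho\,PGW(\mathbb X,\mathbb Y)\quad\text{for all }\mathbb X,\mathbb Y.$$
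*Then $K\ge K_p$. For $p\le2$ one can take $K_p=9/8$, even if $\Phi$ is defined only on weighted subsets of $\mathbb R$ with at most three points.*

The proof is given in Section 5 and Appendix F.

## 4 Construction of the Balanced Spaces

A *cover* is a finite nonempty graph whose vertices have types in $[1:N]$. Each vertex has exactly one neighbor of every other type and none of its own. For vertices $u,v$ of types $i,j$, write $D(u,v)=D_{ij}$.

An *unfolding* of $D$ is a cover together with a map $z$ from its vertices to some $\mathbb R^d$ such that
$$\|z(u)-z(v)\|_p^p\ge D(u,v)\ \text{ for all }u,v,\quad\text{with equality on edges.}\tag{2}$$
This is the tree comparison of [14], with a finite cover in place of the tree. Weighted $\ell_p$ norms are allowed, since the weights can be absorbed into the coordinates.

A *partial unfolding* allows coordinates to be missing. It consists of:

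- a cover, and a finite set $\Lambda$ of coordinates with weights $w_\ell>0$;
- for each vertex $u$, a set $R_u\subseteq\Lambda$ of active coordinates and a function $x_u:R_u\to\mathbb R$;
- for each edge $e=uv$, a penalty $b_e\ge0$, which may vanish only if $R_u=R_v$.

For a walk $P$ from $u$ to $v$, let $R_P$ be the set of coordinates active at all its vertices, and put
$$a(P)=\sum_{\ell\in R_P}w_\ell|x_u(\ell)-x_v(\ell)|^p,\qquad b(P)=\sum_{e\in P}b_e,$$
counting edges with multiplicity. We require
$$a(P)+b(P)\ge D(u,v),\quad\text{with equality when }P\text{ is a single edge.}\tag{3}$$

### Step 1. From optimal plans to a partial unfolding

We cut the measures into finitely many pieces, so that all optimal plans become partial bijections at once. Composing these along a walk gives a feasible plan, which yields (3). See Appendix B.

**Proposition 4.1.** *A matrix satisfying (a) or (b) has a partial unfolding.*

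### Step 2. Filling in the missing coordinates

This is the main step. We encode each real value by a vector in such a way that all these vectors are nearly permutations of a single vector, which represents a missing value. Deleting a coordinate then has a small cost. Additional coordinates account for the penalties. They are designed to overcharge every path with at least two penalized edges, and this surplus absorbs the deletion costs. See Appendix C.

**Proposition 4.2.** *If $D$ has a partial unfolding, then it has an unfolding. Moreover, for $p>1$ there is $c(N,p)>0$ such that, if $b_*=\min_eb_e>0$, every symmetric $D'$ with zero diagonal and $\max_{i,j}|D'_{ij}-D_{ij}|\le c(N,p)\,b_*$ has an unfolding.*

### Step 3. From an unfolding to balanced problems

**Proposition 4.3.** *A matrix with an unfolding satisfies (c) and (d). The spaces in (c) can be taken to be uniform Euclidean point clouds of equal size.*

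The proof is in Appendix D.

*Proof of Proposition 3.1.* The three steps show that each of (a) and (b) implies both (c) and (d). Given (c), multiply all masses by $M$ and all kernels $C^{Y_i}$ by $M^{-2/p}$. This preserves $GW$, and for large $M$ Lemma 2.1 gives (a). Given (d), multiply the masses by $M$ and the positions by $M^{-1/p}$ to obtain (b) in the same way. ∎

**Remark 4.4.** Exactness does not follow from approximation, because $\mathcal D_2(4)$ is not closed. Take the squared arc distances of four equally spaced points on a circle. This matrix lies in the closure by [8]. In an unfolding, follow the edges through the types $1,2,3,4,1,\dots$. By (2), each point is the midpoint of its predecessor and successor. The walk therefore runs along a line forever, which is impossible in a finite cover.

## 5 Toy Example: Three Points on a Line

The obstruction to a global realization is an inequality for infinite sequences, proved in Appendix F.

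**Lemma 5.1.** *Let $\mathbb A,\mathbb B,\mathbb Y_1,\mathbb Y_2,\dots$ be probability mm-spaces with*
$$GW(\mathbb A,\mathbb Y_j)\le r_A,\qquad GW(\mathbb B,\mathbb Y_j)\le r_B,\qquad GW(\mathbb Y_i,\mathbb Y_j)\ge s\quad(i\ne j).$$
*Then*
$$\tfrac12GW(\mathbb A,\mathbb B)+s\le r_A+r_B\qquad\text{if }p\le2,\tag{4}$$
$$GW(\mathbb A,\mathbb B)^{1/p}\le(r_A-2^{1-p}s)^{1/p}+(r_B-2^{1-p}s)^{1/p}\qquad\text{if }p\ge2.\tag{5}$$

**Setup.** Choose $R>0$ with $R^{pq}=4\lambda$. Let $\mathbb A$ be one point of mass $1$. Let $\mathbb B=\{0,R\}$, with masses $\frac12,\frac12$. For $j\ge1$, let $\mathbb Y_j$ consist of $\mathbb B$ and the point $(2j+1)R$ with mass $1$.

**Analysis.** Matching $\mathbb A$ or $\mathbb B$ with its copy in $\mathbb Y_j$ gives
$$PGW(\mathbb A,\mathbb Y_j)\le3\lambda,\qquad PGW(\mathbb B,\mathbb Y_j)\le3\lambda.$$

For the lower bounds, suppose $X\times Y$ is partitioned into blocks such that $L\ge4\lambda$ between different blocks. If a plan gives the blocks masses $m_k$, then
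$$\gamma^{\otimes2}(L-2\lambda)\ge-2\lambda\sum_km_k^2+2\lambda\sum_{k\ne l}m_km_l\ge-2\lambda\max_km_k^2.$$

For $\mathbb A$ and $\mathbb B$, use the two singleton blocks, each of mass at most $\frac12$. By (1), $PGW(\mathbb A,\mathbb B)\ge3\lambda/2$.

For $\mathbb Y_i$ and $\mathbb Y_j$ with $i\ne j$, split each space into $\{0,R\}$ and its far point, and use the four product blocks. Each has mass at most $1$. Between different blocks, the two distances being compared are distinct integer multiples of $R$, so $L\ge R^{pq}$. Thus $PGW(\mathbb Y_i,\mathbb Y_j)\ge6\lambda$.

Now let $p\le2$, and let $\Phi$ be as in Proposition 3.4. Applying (4) to the images gives $\frac34\lambda+6\lambda\le6K\lambda$, that is, $K\ge9/8$.

## 6 Summary

On any finite collection of finite spaces, PGW is exactly a balanced GW distance, and exactly a Wasserstein distance. No single transformation achieves this for all spaces, even with distortion close to 1.

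The realizing spaces are very large, so the construction is not a faster solver. We have not determined whether PGW embeds into GW with some large finite distortion. Nor have we settled exact realization when $p>1$ and the spaces are infinite with repeated total masses.

## A Notation and Lifts of Covers

Let $H$ be a cover and $F$ a finite nonempty set. Assign a permutation $\pi_{uv}$ of $F$ to each oriented edge, with $\pi_{vu}=\pi_{uv}^{-1}$. The associated *lift* has vertices $(u,f)$ and edges from $(u,f)$ to $(v,\pi_{uv}f)$. Types are inherited from $H$.

A lift is a cover, and so is each of its connected components. A partial unfolding pulls back to any lift, because walks project to walks.

For a set $E$ of edges, the *sign lift along $E$* has $F=\{\pm1\}^E$. Crossing $e\in E$ flips coordinate $e$, and the other edges act trivially. We use these signs as coordinates, as in the wall structures on $\mathbb Z/2$-homology covers in [15].

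**Lemma A.1.** *If $(u,s)$ and $(v,s')$ lie in one component of the sign lift, then $H$ contains a simple path from $u$ to $v$ whose edges in $E$ all belong to $J=\{e:s_e\ne s'_e\}$.*

*Proof.* Assume $u\ne v$, and project a connecting walk to $H$. The edges used an odd number of times form a graph whose only vertices of odd degree are $u$ and $v$. This graph contains a path between them, and its edges in $E$ are exactly those of $J$. ∎

## B Proof of Proposition 4.1

The following standard fact lets us treat irrational weights.

**Lemma B.1.** *Any finitely many positive reals are nonnegative integer combinations of some positive reals $\beta_1,\dots,\beta_r$ that are linearly independent over $\mathbb Q$.*

*Proof.* Identify the rational span of the given numbers with $\mathbb Q^r$. Extend its inclusion in $\mathbb R$ to a linear form $\iota$ on $\mathbb R^r$. The given vectors lie in $\{\iota>0\}$, so they lie in the interior of the cone over a large simplex in $\{\iota=1\}$.

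Perturb the $r$ generators of this cone to rational vectors, keeping them in $\{\iota>0\}$ and keeping the given vectors in the interior. The given vectors now have positive rational coordinates in this basis. Divide the generators by a common denominator and apply $\iota$, which is injective on $\mathbb Q^r$. ∎

**Cutting the measures.** Assume (a). Choose optimal plans $\gamma^{ij}$ for $i\ne j$, with $\gamma^{ji}$ the transpose of $\gamma^{ij}$. Apply Lemma B.1 to all nonzero entries $\gamma^{ij}(x,y)$ and all nonzero residuals $\mu_i(x)-\gamma^{ij}_1(x)$.

Each mass $\mu_i(x)$ then has a unique expansion $\sum_kn_k\beta_k$ with nonnegative integers $n_k$. Replace $x$ by $n_k$ *grains* of weight $\beta_k$ for each $k$, all located at $x$. Let $G_i$ be the set of grains of $\mathbb X_i$.

Fix $j\ne i$. By uniqueness of the expansions, the grains at $x$ can be partitioned into groups of masses $\gamma^{ij}(x,y)$, $y\in X_j$, and a residual group. The group for $(x,y)$ in $G_i$ and the group for $(y,x)$ in $G_j$ contain equally many grains of each weight. Matching them gives a weight-preserving partial bijection $\sigma^{ij}$ that induces $\gamma^{ij}$. We take $\sigma^{ji}=(\sigma^{ij})^{-1}$.

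Let $g=\max_i\#G_i$. Add dummy grains to obtain sets $\hat G_i$ with exactly $2g$ grains of each weight. Extend $\sigma^{ij}$ to a weight-preserving bijection $\hat G_i\to\hat G_j$ that pairs every unmatched original grain, on either side, with a dummy. Again take $\sigma^{ji}=(\sigma^{ij})^{-1}$.

**The cover.** Fix a set $\Omega$ with $2g$ elements of each weight $\beta_k$, and denote its weights by $w(\omega)$. The vertices of type $i$ are the weight-preserving bijections $u:\Omega\to\hat G_i$. The neighbor of $u$ of type $j$ is $\sigma^{ij}\circ u$.

Let $\Omega_u=u^{-1}(G_i)$. For $\omega\in\Omega_u$, let $\bar u(\omega)\in X_i$ be the location of the grain $u(\omega)$. Define
$$\Lambda=\Omega^2,\qquad w_{(\omega,\omega')}=w(\omega)w(\omega'),\qquad R_u=\Omega_u^2,$$
$$x_u(\omega,\omega')=C^{X_i}(\bar u(\omega),\bar u(\omega')),\qquad b_{uv}=\lambda\,w(R_u\triangle R_v).$$

**Verification of (3).** Let $P$ be a walk from $u$ to $v$, of types $i$ and $j$. Let $S$ be the intersection of the sets $\Omega_{u'}$ over the vertices $u'$ of $P$, so that $R_P=S^2$. The plan
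$$\gamma_P=\sum_{\omega\in S}w(\omega)\,\delta_{(\bar u(\omega),\bar v(\omega))}$$
belongs to $\Gamma_\le(\mu_i,\mu_j)$. Since $w(R_u)=|\mu_i|^2$, $w(R_v)=|\mu_j|^2$ and $w(R_P)=|\gamma_P|^2$, its cost is
$$a(P)+\lambda w(R_u\setminus R_P)+\lambda w(R_v\setminus R_P).$$
Every coordinate in $R_u\setminus R_P$ is deactivated at least once along $P$. Every coordinate in $R_v\setminus R_P$ is activated at least once. Hence the cost is at most $a(P)+b(P)$, which proves the inequality in (3). For a single edge, $\gamma_P=\gamma^{ij}$ and equality holds.

We also note that an edge $e$ between types $i$ and $j$ satisfies
$$b_e\ge\lambda\,\big||\mu_i|^2-|\mu_j|^2\big|.\tag{6}$$

For (b), build the grains and the cover in the same way. Take $\Lambda=\Omega\times[1:d]$, $w_{(\omega,k)}=w(\omega)$ and $R_u=\Omega_u\times[1:d]$. Let $x_u(\omega,k)$ be the $k$-th coordinate of $\bar u(\omega)$, and let $b_{uv}=(\lambda/d)\,w(R_u\triangle R_v)$. The verification is the same, with $\lambda/d$ in place of $\lambda$. ∎

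## C Proof of Proposition 4.2

### C.1 The Case $p=1$

For a walk $P$ with two edges $e,e'$, we have $a(P)\le a(e)+a(e')$. By (3), $D$ satisfies the triangle inequality.

Every such matrix has an unfolding. Take a component of the sign lift of the complete graph on $[1:N]$ along all its edges. Use the coordinates $s_e/2$, with weight $D_{ij}$ for $e=ij$. Edges have the correct cost, and Lemma A.1 with the triangle inequality gives (2).

From now on, $p>1$.

### C.2 Encoding a Missing Value

**Lemma C.1.** *Let $A\subset\mathbb R$ be finite and $\varepsilon>0$. There are a finite set $\Theta$, vectors $f_*$ and $(f_\alpha)_{\alpha\in A}$ in $\mathbb R^\Theta$, and coordinate permutations $(T_\alpha)_{\alpha\in A}$ such that, in the $L^p$ norm of the uniform probability on $\Theta$,*
$$\|f_\alpha-f_{\alpha'}\|=|\alpha-\alpha'|,\qquad\|f_\alpha-T_\alpha f_*\|\le\varepsilon.$$

*Proof.* Translate $A$ into an interval $[0,M]$. Put $h=\varepsilon/2$ and $\Theta=\{\pm1\}\times[1:n]$, and define
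$$f_\alpha(s,k)=kh+s\alpha,\qquad f_*(s,k)=kh.$$
The first identity is immediate. Let $\tau$ be the cycle
$$(+,1)\to\dots\to(+,n)\to(-,n)\to\dots\to(-,1)\to(+,1),$$
and set $T_\alpha f=f\circ\tau^m$, where $m=\lfloor\alpha/h\rfloor$.

Outside at most $2m$ points, $T_\alpha f_*(s,k)=kh+smh$, which is within $h$ of $f_\alpha(s,k)$. At the remaining points the difference is at most $\alpha+mh\le2M$. Hence $\|f_\alpha-T_\alpha f_*\|^p\le h^p+(m/n)(2M)^p$. Take $n$ large. ∎

### C.3 First Lift: Separating the Penalized Edges

Call an edge *free* if $b_e=0$, and *penalized* otherwise. A *cluster* is a connected component of the spanning subgraph of free edges. The set $R_u$ is constant on each cluster. In a lift where free edges act trivially, the clusters are the sets $Q\times\{f\}$, with $Q$ a cluster of the base.

Orient the set $E_0$ of penalized edges. Form the lift $H_1$ with $F=(\mathbb Z/3)^{E_0}$, where crossing $e$ forwards adds the basis vector $1_e$ and free edges act trivially. The vectors $\pm1_e$ are nonzero and pairwise distinct. Therefore:

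> **(S)** Every penalized edge joins two different clusters, and any two clusters are joined by at most one edge.

Let $\Delta$ be the largest number of penalized edges meeting a cluster of $H_1$. Both (S) and the bound $\Delta$ persist in any further lift where free edges act trivially. Indeed, the edges leaving $Q\times\{f\}$ project bijectively onto those leaving $Q$.

We now fix the constants. Since $p>1$, there is $t\in(0,\frac12)$, depending only on $\Delta$ and $p$, such that
$$\theta:=\tfrac12\big[(1-t)^p-(1-2t)^p\big]-2\Delta t^p>0.$$
Let $\eta$ be half the smallest positive penalty, or $1$ if there is none. Let $A$ be the set of all values $x_u(\ell)$. Choose $\varepsilon>0$ such that distinct elements of $A$ differ by at least $2\varepsilon$ and
$$\varepsilon^pw(\Lambda)\le\eta\theta/2.$$
Apply Lemma C.1 with this $A$ and $\varepsilon$.

### C.4 Second Lift: Defining Every Coordinate

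Let $F$ be the set of families $g=(g_\ell)_{\ell\in\Lambda}$ of coordinate permutations of $\mathbb R^\Theta$. When crossing an edge of $H_1$ from $u$ to $v$, replace $g_\ell$ by
$$\begin{cases}g_\ell T_{x_u(\ell)}&\text{if }\ell\in R_u\setminus R_v,\\ g_\ell T_{x_v(\ell)}^{-1}&\text{if }\ell\in R_v\setminus R_u,\\ g_\ell&\text{otherwise.}\end{cases}$$
Reversing the edge inverts this operation, and free edges act trivially. This defines a lift $H_2$. Put
$$y(u,g)_\ell=\begin{cases}g_\ell f_{x_u(\ell)}&\text{if }\ell\in R_u,\\ g_\ell f_*&\text{otherwise,}\end{cases}\qquad\|y\|^p=\sum_\ell w_\ell\|y_\ell\|^p.$$

From here on, $u$ and $v$ denote vertices of $H_2$. For an edge $e=uv$,
$$\|y(u)-y(v)\|^p=a(e)+r_e,\qquad r_e:=\sum_{\ell\in R_u\triangle R_v}w_\ell\|f_{\alpha_\ell}-T_{\alpha_\ell}f_*\|^p,\tag{7}$$
where $\alpha_\ell$ is the value of coordinate $\ell$ at the end of $e$ where it is active. Thus $0\le r_e\le\eta\theta/2$, and $r_e=0$ on free edges.

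**Lemma C.2.** *Every walk $P$ from $u$ to $v$ in $H_2$ satisfies $\|y(u)-y(v)\|^p\ge a(P)$. If $P$ is a simple path with exactly one penalized edge $e$, then $\|y(u)-y(v)\|^p\ge a(P)+r_e$.*

*Proof.* For $\ell\in R_P$, the permutation $g_\ell$ is constant along $P$. These coordinates therefore contribute exactly $a(P)$.

For the second claim, let $\ell$ be active at exactly one end of $e$. It is then active on all of $P$ on that side of $e$, and nowhere on the other side. Let $\alpha$ be its value at the corresponding end of $P$. The permutation $g_\ell$ changes only at $e$, so
$$\|y(u)_\ell-y(v)_\ell\|=\|f_\alpha-T_{\alpha_\ell}f_*\|.$$
If $\alpha=\alpha_\ell$, this is the norm appearing in (7). Otherwise it is at least $|\alpha-\alpha_\ell|-\varepsilon\ge\varepsilon$, which is at least that norm. Sum over $\ell$. ∎

### C.5 Third Lift: Accounting for the Penalties

Let $E$ be the set of penalized edges of $H_2$. Set $\chi_e(u)=1$ if $e$ meets the cluster of $u$, and $\chi_e(u)=0$ otherwise. For $e=uv\in E$, define
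$$k_e=(1-2t)^p+t^p\,\#\{e'\in E:\chi_{e'}(u)\ne\chi_{e'}(v)\},\qquad m_e=b_e-r_e-\eta k_e.$$
The set counted here has at most $2\Delta$ elements. By the choice of $\theta$,
$$k_e+\theta\le\tfrac12\big[(1-t)^p+(1-2t)^p\big]<1.\tag{8}$$
In particular, $m_e\ge2\eta-\eta\theta/2-\eta(1-\theta)\ge\eta$.

Let $H_3$ be a component of the sign lift of $H_2$ along $E$. The vector $z(u,s)$ consists of $y(u)$ and two *sign coordinates* for each $e\in E$:
$$\tfrac12s_e\ \text{ with weight }m_e,\qquad s_e\big(\tfrac12-t\chi_e(u)\big)\ \text{ with weight }\eta.$$
We verify (2).

**Edges.** Along a free edge, the sign coordinates do not change. Along a penalized edge $e$, they contribute $m_e+\eta k_e=b_e-r_e$. In both cases, (7) gives the total $a(e)+b_e$, which is the required value by (3).

**Arbitrary pairs.** Take $(u,s)$ and $(v,s')$ in $H_3$. If $u$ and $v$ lie in the same cluster, join them by a walk $P$ of free edges. Then Lemma C.2 and (3) give $\|y(u)-y(v)\|^p\ge a(P)\ge D(u,v)$.

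Otherwise, take the set $J$ and the simple path $P$ from Lemma A.1. The path has at least one penalized edge, so $J\ne\emptyset$.

*Case 1: $J=\{e\}$.* The edge $e$ is the only penalized edge of $P$, and it joins the clusters of $u$ and $v$. The sign coordinates therefore contribute $b_e-r_e$, as they do along $e$. By Lemma C.2, the total is at least $a(P)+b_e\ge D(u,v)$.

*Case 2: $|J|\ge2$.* For $e\in J$, the second sign coordinate changes in absolute value by $1-t\chi_e(u)-t\chi_e(v)$. By (S), at most one edge has $\chi_e(u)=\chi_e(v)=1$. Using $|J|\ge2$ and (8),
$$\sum_{e\in J}\big(1-t\chi_e(u)-t\chi_e(v)\big)^p\ge(|J|-1)(1-t)^p+(1-2t)^p\ge\sum_{e\in J}(k_e+\theta).$$
Consequently,
$$\|z(u,s)-z(v,s')\|^p\ge a(P)+\sum_{e\in J}(b_e-r_e+\eta\theta)\ge D(u,v)+|J|\,\eta\theta/2.\tag{9}$$
The last step uses $b(P)\le\sum_{e\in J}b_e$ and (3). Thus $z$ is an unfolding of $D$.

### C.6 Perturbing the Matrix

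Suppose every edge is penalized. Then clusters are single vertices and $\Delta=N-1$, so $\theta$ depends only on $N$ and $p$. Also $\eta=b_*/2$. Put $c(N,p)=\theta/8$, so that $|D'_{ij}-D_{ij}|\le\eta\theta/4$.

For each edge $e$ between types $i$ and $j$, add $D'_{ij}-D_{ij}$ to $m_e$. The weights stay positive, and the edges now have the costs $D'_{ij}$. In Case 1, the two vertices are adjacent, so their cost is correct. In Case 2, the cost drops by at most $|J|\eta\theta/4$, so by (9) it remains at least $D(u,v)+\eta\theta/2\ge D'(u,v)$. Finally, if $u$ and $v$ share a cluster, then $u=v$ and $D'(u,v)=0$. ∎

## D Proof of Proposition 4.3

Let $V_i$ be the set of vertices of type $i$ in an unfolding $z$. The edges between $V_i$ and $V_j$ form a perfect matching, so all these sets have the same size $n$.

**Wasserstein realization.** Put $\nu_i=\frac1n\sum_{u\in V_i}\delta_{z(u)}$. By (2), every coupling of $\nu_i$ and $\nu_j$ costs at least $D_{ij}$, and the matching attains this value.

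**GW realization.** Assume $d\ge2$, adding a zero coordinate if necessary. Let $Y_i=V_i\sqcup[1:d]$, with the uniform probability on its $m=n+d$ points. For distinct $u,u'\in V_i$ and distinct $k,k'\in[1:d]$, define symmetric kernels by
$$B(u,u')=0,\qquad B(u,k)=k,\qquad B(k,k')=d+1,$$
$$Z_i(u,k)=\big(m^2/(2n)\big)^{1/p}z_k(u),\qquad Z_i=0\ \text{ on the other pairs}.$$
Set $C^{Y_i}=M_1+M_2B+Z_i$ off the diagonal and $0$ on it, where $M_1,M_2$ are large. Let $\zeta=\max_i\|Z_i\|_\infty$.

By Birkhoff's theorem, a coupling of $\mathbb Y_i$ and $\mathbb Y_j$ is a convex combination, with weights $\xi_\sigma$, of the couplings induced by bijections $\sigma:Y_i\to Y_j$. Its cost is $\sum_{\sigma,\tau}\xi_\sigma\xi_\tau\,c(\sigma,\tau)$, where
$$c(\sigma,\tau)=m^{-2}\sum_{x,x'}\big|C^{Y_i}(x,x')-C^{Y_j}(\sigma x,\tau x')\big|^p.$$
There are three cases.

- Suppose $\sigma=\tau$ preserves $B$. The value $d+1$ forces $\sigma$ to preserve $[1:d]$, and the values $B(u,k)$ force it to fix each $k$. Hence $c(\sigma,\sigma)=\frac1n\sum_u\|z(u)-z(\sigma u)\|_p^p\ge D_{ij}$, with equality for the matching.
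- Suppose $\sigma=\tau$ does not preserve $B$. Then $c(\sigma,\sigma)\ge m^{-2}(M_2-2\zeta)^p$.
- Suppose $\sigma\ne\tau$. A term with $x=x'$ and $\sigma x\ne\tau x$ gives $c(\sigma,\tau)\ge m^{-2}(M_1-\zeta)^p$.

For large $M_1$ and $M_2$, we therefore have $GW(\mathbb Y_i,\mathbb Y_j)=D_{ij}$ for all $i,j$.

Finally, fix $M_2$ and let $M_1\to\infty$. The numbers $(C^{Y_i}/M_1)^{1/q}$ tend to the distances of a regular simplex. The associated Gram matrix at any base point is then eventually positive definite. Thus $(C^{Y_i})^{1/q}$ is the distance matrix of $m$ points in Euclidean space $\mathbb R^{m-1}$. ∎

## E Proofs of Propositions 3.2 and 3.3

*Proof of Proposition 3.2.* Push each measure onto a finite $\varepsilon$-net by a measurable nearest-point map. This preserves its mass and changes distances by at most $2\varepsilon$. The resulting finite spaces converge in PGW to the given ones. By the triangle inequality for $PGW^{1/p}$, their matrices converge to the given matrix $D$.

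If $p=1$, then $D$ has an unfolding by Section C.1. If $p>1$ and the masses are distinct, then (6) bounds the penalties of all the approximations below by one positive constant. The second part of Proposition 4.2, applied to a close enough approximation, gives an unfolding of $D$. Apply Proposition 4.3. ∎

*Proof of Proposition 3.3.* For parts 1 and 2, approximation lets us assume that the PGW matrix $D$ has an unfolding $z$. For $p\le2$, the kernel $\|x-y\|_p^p$ is a squared Hilbert distance [16]. We may therefore assume that (2) holds with a squared Euclidean norm.

For part 1, take a vertex $u_0$ of type $0$ and its neighbors $u_i$. Then
$$\sum_{i,j}\xi_i\xi_jD_{ij}\le\sum_{i,j}\xi_i\xi_j\|z(u_i)-z(u_j)\|^2\le2\sum_i\xi_i\|z(u_i)-z(u_0)\|^2=2\sum_i\xi_iD_{0i}.$$

For part 2, we lift the chain as in [9]. Start at a uniform vertex of type $Z_0$, and move to the neighbor of type $Z_{t+1}$ whenever the type changes. The lifted chain $(U_t)$ is stationary and reversible. Ball's inequality [17] for such chains gives
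$$\mathbb E\|z(U_T)-z(U_0)\|^2\le T\,\mathbb E\|z(U_1)-z(U_0)\|^2.$$
Now apply (2).

Part 3 follows from part 1 by the classical argument (compare [18]). Given values $f_1,\dots,f_n$ at $\mathbb X_1,\dots,\mathbb X_n$ and a new space $\mathbb X_0$, the minimax theorem gives
$$\min_{y\in\operatorname{conv}\{f_i\}}\max_i\big(\|y-f_i\|^2-D_{0i}\big)=\max_\xi\Big(\tfrac12\sum_{i,j}\xi_i\xi_j\|f_i-f_j\|^2-\sum_i\xi_iD_{0i}\Big)\le0.$$
By weak compactness of closed balls, $f$ extends to any one new space. Zorn's lemma completes the proof. ∎

## F Proof of Proposition 3.4

### F.1 Proof of Lemma 5.1

Glue optimal couplings of $(\mathbb A,\mathbb Y_j)$ and $(\mathbb B,\mathbb Y_j)$ along $\mathbb Y_j$, obtaining a random triple $(a_j,b_j,y_j)$. The pairs $(a_j,b_j)$ take values in one compact space, so their laws converge along a subsequence. This is where we use that the sequence is infinite.

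Pass to that subsequence. By Skorokhod's representation theorem, we may realize the pairs on one probability space with $(a_j,b_j)\to(a,b)$ almost surely. Enlarge this space to carry the $y_j$ with their prescribed conditional laws. Using primes for an independent copy of the whole family, put
$$U=C^A(a,a'),\qquad V=C^B(b,b'),\qquad W_j=C^{Y_j}(y_j,y'_j).$$
The laws of $(a,b)$ and $(y_i,y_j)$ are couplings, so
$$\mathbb E|U-V|^p\ge GW(\mathbb A,\mathbb B),\qquad\mathbb E|W_i-W_j|^p\ge s\quad(i\ne j).$$
By bounded convergence, $C^A(a_j,a_j')\to U$ and $C^B(b_j,b_j')\to V$ in $L^p$. Given $\varepsilon>0$, we may thus discard finitely many indices and assume
$$\mathbb E|U-W_j|^p\le r_A+\varepsilon,\qquad\mathbb E|V-W_j|^p\le r_B+\varepsilon.$$

**The case $p\le2$.** For real numbers $t_k$ and coefficients with $\sum_kc_k=0$, we have $\sum_{k,l}c_kc_l|t_k-t_l|^p\le0$ [16]. Use the coefficient $\frac12$ at $U$ and $V$, and $-\frac1m$ at $W_1,\dots,W_m$. Taking expectations gives
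$$\tfrac12GW(\mathbb A,\mathbb B)+(1-\tfrac1m)s\le r_A+r_B+2\varepsilon.$$
Letting $m\to\infty$ and $\varepsilon\to0$ proves (4).

**The case $p\ge2$.** We use interpolation, as in [19]. For a variable $Z$ on a finite probability space and an independent copy $Z'$, consider the linear map $Z\mapsto(Z-Z',\,2\mathbb EZ)$. Give the last coordinate weight $\frac12$. This map has norm $\sqrt2$ on $L^2$ and norm at most $2$ on $L^\infty$. By the Riesz–Thorin theorem,
$$2^{1-p}\,\mathbb E|Z-Z'|^p+|\mathbb EZ|^p\le\mathbb E|Z|^p.$$
Apply this pointwise, with $Z$ uniform on $W_1-U,\dots,W_m-U$, and integrate. With $\bar W=\frac1m\sum_jW_j$, we obtain
$$\mathbb E|\bar W-U|^p\le r_A+\varepsilon-2^{1-p}(1-\tfrac1m)s.$$
The same holds for $V$ and $r_B$. Minkowski's inequality and the same limits prove (5). ∎

### F.2 The Example for $p>2$

Section 5 covers $p\le2$. For $p>2$, put $h=(2\lambda)^{1/p}/4$ and fix a small $\varepsilon>0$. Consider the following spaces.

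- $\mathbb A$ is a uniform probability space on $n\ge4\lambda/\varepsilon$ points, with $C^A=3h$ off the diagonal.
- $\mathbb B$ is one point of mass $\varepsilon$.
- $\mathbb Y_j$ is a uniform probability space on $m_j\ge n$ points, where $m_j$ is a power of $2$. Off the diagonal, $C^{Y_j}=3h+hS_j$. Here $S_j$ is the symmetric Sylvester–Hadamard matrix of order $m_j$ with its diagonal set to zero.

In each space, the nonzero distances are within a factor $2$ of each other, so the triangle inequality holds.

The product coupling gives $PGW(\mathbb A,\mathbb Y_j)\le h^p+4\lambda/n\le h^p+\varepsilon$. The zero plan gives $PGW(\mathbb B,\mathbb Y_j)\le\lambda(1+\varepsilon^2)$. The mass penalty alone gives $PGW(\mathbb A,\mathbb B)\ge\lambda(1-\varepsilon^2)$.

For $i<j$, Lemma 2.1 gives $PGW(\mathbb Y_i,\mathbb Y_j)=GW(\mathbb Y_i,\mathbb Y_j)$. When $y\ne y'$, we have $S_j(y,y')=\pm1$, so we can write
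$$L=\alpha(x,x')+\beta(x,x')\,S_j(y,y').$$
Since $C^{Y_i}$ takes values in $\{0,2h,4h\}$, we have $\alpha\ge2^{p-1}h^p$ and $|\beta|\le\lambda$.

Each row $\gamma(x,\cdot)$ of a coupling has Euclidean norm at most $m_j^{-1/2}$, and $S_j$ has operator norm at most $2\sqrt{m_j}$. Therefore
$$PGW(\mathbb Y_i,\mathbb Y_j)\ge2^{p-1}h^p\Big(1-\frac1{m_j}\Big)-\frac{2\lambda m_i^2}{\sqrt{m_j}}\ge2^{p-1}h^p-\varepsilon,$$
provided the sequence $m_j$ grows fast enough.

Apply (5) to the images under $\Phi$, cancel $\rho$, and let $\varepsilon\to0$. With $\kappa=h^p/\lambda=2\cdot4^{-p}$, this yields
$$1\le\big(\kappa(K-1)\big)^{1/p}+(K-\kappa)^{1/p}.$$
The right side is continuous and increasing in $K\ge1$, and it is less than $1$ at $K=1$. Hence $K\ge K_p$ for some $K_p>1$ depending only on $p$. ∎
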